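\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\oL}{\overline{L}}

\begin{document}
\title{A Short Proof of the Complexity Bound for Catalyst Accelerated Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Catalyst Accelerated Coordinate Descent}
\institute{}
\maketitle

\begin{abstract}
Pasechnyuk and Matyukhin showed that coordinate descent, placed inside an
accelerated proximal envelope, attains the accelerated rate with high
probability while keeping its cheap sparse iteration. We give a short
self-contained proof for the same algorithm. It needs no accuracy criterion
for the auxiliary problems, no distances to their solutions and no union
bound. Two inequalities for gradient norms show that the errors of the whole
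run have a small expected sum, and Markov's inequality is applied once. The
resulting theorem is stronger than the original: the number of inner
iterations does not depend on the target accuracy, and the guarantee holds
at all outer iterations simultaneously.
\end{abstract}

\section{Introduction}

Acceleration lowers the number of iterations needed to minimize a smooth
convex function to accuracy $\varepsilon$ from order $\varepsilon^{-1}$ to
order $\varepsilon^{-1/2}$ \cite{nesterov2018}. Proximal envelopes make this
gain available to methods that were not designed for it. The outer loop is an
accelerated proximal point method \cite{guler,ms}, and the given method only
solves regularized auxiliary problems. The construction is known as Catalyst
\cite{catalyst}.

For coordinate descent this detour has a computational purpose. A step changes
one entry of the iterate, so it costs $\mathcal{O}(s)$ operations if a partial
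derivative does. Directly accelerated versions \cite{nesterov2012,ns2017}
combine whole vectors of $\mathbb{R}^n$ at each step, which is expensive when
$s\ll n$. Following Ivanova et al.~\cite{adaptive}, Pasechnyuk and Matyukhin
\cite{pm} ran ordinary coordinate descent inside the Accelerated
Meta-algorithm of \cite{meta}. Their main result
\cite[Theorems 3 and 5]{pm} is that accuracy $\varepsilon$ is reached with
probability at least $1-\delta$ in
\begin{equation}\label{eq:old}
T=\mathcal{O}\left(sn\sqrt{\frac{\oL R^2}{\varepsilon}}\,
\log\frac{1}{\varepsilon^{1/2}\delta}\right)
\end{equation}
operations. Here $\oL$ is the mean of the coordinate Lipschitz constants and
$R$ is the initial distance to a solution. The logarithm of the ratio of the
global Lipschitz constant to $\oL$ is treated there as a constant.

The proofs in \cite{adaptive,pm} show that, with high probability,
\emph{every} auxiliary problem is solved well enough for a deterministic
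theorem on the inexact envelope to apply. This requires a definition of ``well
enough'', its translation into the terms in which coordinate descent
converges, and a division of the failure probability among the auxiliary
problems. We avoid all three. Whatever point the inner method returns, the
usual potential grows by at most a multiple of the final squared gradient norm
of the auxiliary problem, minus a multiple of the initial one. Coordinate
descent contracts this same quantity in expectation, and the theorem follows
by summation.

Section~\ref{sec:theory} contains the algorithm and the complete proof.
Section~\ref{sec:review} compares it with earlier arguments and identifies the
borrowed ingredients. The appendix treats a variant with a random number of
inner iterations, which the main proof does not use.

\section{The proximal envelope with coordinate descent}

\subsection{Theoretical guarantees}\label{sec:theory}

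We minimize a function $f:\mathbb{R}^n\to\mathbb{R}$ under the assumptions of
\cite{pm}. All norms are Euclidean.
\begin{enumerate}
\item $f$ is convex and differentiable, and has a minimizer $x_*$.
\item $|\nabla_i f(x+ue_i)-\nabla_i f(x)|\le L_i|u|$ for all
$x\in\mathbb{R}^n$, $u\in\mathbb{R}$ and $i=1,\dots,n$.
\item $\nabla f$ is $L$-Lipschitz.
\end{enumerate}
For a starting point $x_0$ and a regularization parameter $H>0$, put
\[
R=\|x_0-x_*\|,\qquad \oL=\frac1n\sum_{i=1}^nL_i,\qquad
Z=n(H+\oL),\qquad \ell=\frac LH .
\]
We assume $R>0$, since otherwise the method stays at $x_*$. The method of
\cite{pm} is listed as Algorithms~\ref{alg:outer} and~\ref{alg:inner}.

\begin{algorithm}[ht]
\caption{Accelerated Meta-algorithm}\label{alg:outer}
\textbf{Input:} $x_0$, $H$, iteration counts $\tN$ and $N$\;
$A_0\leftarrow0$, \ $v_0\leftarrow x_0$\;
\For{$k=0,\dots,\tN-1$}{
 $a_{k+1}\leftarrow$ the positive root of $2Ha^2=A_k+a$\;
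 $A_{k+1}\leftarrow A_k+a_{k+1}$\;
 $\tx_k\leftarrow(A_kv_k+a_{k+1}x_k)/A_{k+1}$\;
 $v_{k+1}\leftarrow$ the output of Algorithm~\ref{alg:inner} for
 $F_k(y)=f(y)+\frac H2\|y-\tx_k\|^2$, started at $y_0=\tx_k$\;
 $x_{k+1}\leftarrow x_k-a_{k+1}\nabla f(v_{k+1})$\;
}
\Return $v_{\tN}$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{Coordinate descent}\label{alg:inner}
\textbf{Input:} function $F$, point $y_0$, iteration count $N$\;
\For{$t=0,\dots,N-1$}{
 draw $i$, independently of the past, with probability $(H+L_i)/Z$\;
 $y_{t+1}\leftarrow y_t-\dfrac{\nabla_iF(y_t)}{H+L_i}\,e_i$\;
}
\Return $y_N$\;
\end{algorithm}

We begin with the inner method. The first lemma is the classical linear rate
of coordinate descent \cite{nesterov2012}, written for the gradient.

\begin{lemma}\label{lem:inner}
Let $F(y)=f(y)+\frac H2\|y-y_0\|^2$. Then Algorithm~\ref{alg:inner} satisfies
\[
\E\|\nabla F(y_N)\|^2\le(1+\ell)\,e^{-NH/Z}\,\|\nabla F(y_0)\|^2 .
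\]
\end{lemma}

\begin{proof}
Let $\Delta=F-\min F$. The value $F(y+h)-F(y)-\langle\nabla F(y),h\rangle$
lies between $\frac H2\|h\|^2$ and $\frac{L+H}2\|h\|^2$. Minimizing the
resulting bounds for $F(y+h)$ over $h$ gives
\begin{equation}\label{eq:gap}
2H\Delta(y)\le\|\nabla F(y)\|^2\le2(L+H)\Delta(y).
\end{equation}
Along coordinate $i$ the derivative of $F$ is $(H+L_i)$-Lipschitz, so a step
in this coordinate lowers $F$ by at least $|\nabla_iF(y_t)|^2/(2(H+L_i))$.
Averaging over $i$,
\[
\E[\Delta(y_{t+1})\mid y_t]\le\Delta(y_t)-\frac{\|\nabla F(y_t)\|^2}{2Z}
\le\Bigl(1-\frac HZ\Bigr)\Delta(y_t).
\]
Hence $\E\Delta(y_N)\le e^{-NH/Z}\Delta(y_0)$. Apply \eqref{eq:gap} at $y_N$
and at $y_0$. \qed
\end{proof}

For the outer method we use the standard potential
\[
\Phi_k=A_k\bigl(f(v_k)-f(x_*)\bigr)+\tfrac12\|x_k-x_*\|^2\ge0,
\qquad \Phi_0=\tfrac12R^2 .
\]
Since $A_{k+1}=2Ha_{k+1}^2$, we have
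$\sqrt{A_{k+1}}-\sqrt{A_k}\ge a_{k+1}/(2\sqrt{A_{k+1}})=1/\sqrt{8H}$.
Thus $A_k\ge k^2/(8H)$, and
\begin{equation}\label{eq:rate}
f(v_k)-f(x_*)\le\frac{8H\Phi_k}{k^2}\qquad(k\ge1).
\end{equation}
The next lemma bounds the change of the potential by the two gradient norms
that appear in Lemma~\ref{lem:inner}. It assumes nothing about the accuracy of
$v_{k+1}$.

\begin{lemma}\label{lem:outer}
For any choice of the point $v_{k+1}$ in Algorithm~\ref{alg:outer},
\[
\Phi_{k+1}-\Phi_k\le a_{k+1}^2\left(\|\nabla F_k(v_{k+1})\|^2
-\frac{\|\nabla F_k(\tx_k)\|^2}{2+\ell^2}\right).
\]
\end{lemma}

\begin{proof}
Write $a=a_{k+1}$, $g=\nabla f(v_{k+1})$ and $d=v_{k+1}-\tx_k$. By convexity,
$f(v_{k+1})-f(u)\le\langle g,v_{k+1}-u\rangle$ for every $u$. Use this for
$u=v_k$ with weight $A_k$ and for $u=x_*$ with weight $a$, and expand
$\|x_k-ag-x_*\|^2$:
\begin{align*}
\Phi_{k+1}-\Phi_k
&\le\langle g,A_{k+1}v_{k+1}-A_kv_k-ax_*\rangle
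 +a\langle g,x_*-x_k\rangle+\tfrac12a^2\|g\|^2\\
&=A_{k+1}\langle g,d\rangle+\tfrac12a^2\|g\|^2\\
&=a^2\Bigl(\|g+Hd\|^2-\tfrac12\|g\|^2-H^2\|d\|^2\Bigr).
\end{align*}
The last line uses $A_{k+1}=2Ha^2$. Now $g+Hd=\nabla F_k(v_{k+1})$, while
$\nabla F_k(\tx_k)=\nabla f(\tx_k)$. Smoothness and the Cauchy--Schwarz
inequality give
\[
\|\nabla F_k(\tx_k)\|^2\le\bigl(\|g\|+L\|d\|\bigr)^2
\le(2+\ell^2)\Bigl(\tfrac12\|g\|^2+H^2\|d\|^2\Bigr),
\]
which completes the proof. \qed
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{th:main}
Let $H>0$, $0<\delta<1$ and
\begin{equation}\label{eq:N}
N\ge\frac ZH\ln\Bigl\{\Bigl(1+\frac1\delta\Bigr)(1+\ell)(2+\ell^2)\Bigr\}.
\end{equation}
Then, with probability at least $1-\delta$,
\[
f(v_k)-f(x_*)<\frac{8HR^2}{k^2}\qquad\text{for all }k=1,\dots,\tN .
\]
\end{theorem}

\begin{proof}
Put $r_k=a_{k+1}^2\|\nabla F_k(v_{k+1})\|^2$ and $S=r_0+\dots+r_{\tN-1}$. The
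numbers $a_k$ are deterministic, and all random variables here take finitely
many values. Lemma~\ref{lem:inner}, applied conditionally on the first $k$
outer iterations, and \eqref{eq:N} give
\[
\Bigl(1+\frac1\delta\Bigr)\E r_k
\le a_{k+1}^2\,\frac{\E\|\nabla F_k(\tx_k)\|^2}{2+\ell^2}.
\]
Lemma~\ref{lem:outer} therefore yields both
\[
\E\Phi_{k+1}\le\E\Phi_k-\frac{\E r_k}{\delta}
\qquad\text{and}\qquad
\Phi_{k+1}\le\Phi_k+r_k .
\]
Summing the first inequality and using $\Phi_{\tN}\ge0$, we get
$\E S\le\delta\Phi_0$. By Markov's inequality, $S<\Phi_0$ with probability at
least $1-\delta$. On this event the second inequality gives
$\Phi_k\le\Phi_0+S<R^2$ for every $k\le\tN$, and \eqref{eq:rate} applies. \qed
\end{proof}

The original convergence theorem follows with its exact constants.

\begin{corollary}\label{cor:pm}
Let $\varepsilon>0$. If \eqref{eq:N} holds and
$\tN\ge\sqrt{8HR^2/\varepsilon}$, then
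\[
\Pr\bigl(f(v_{\tN})-f(x_*)<\varepsilon\bigr)\ge1-\delta .
\]
In particular, this is true under the hypotheses of
\textup{\cite[Theorem 3]{pm}}, namely
\begin{equation}\label{eq:pm}
\tN\ge\frac{4\sqrt{15}}5\sqrt{\frac{HR^2}{\varepsilon}},\qquad
N\ge\frac ZH\ln\Bigl\{\frac{\tN}{\delta}(1+\ell)(3+2\ell)^2\Bigr\}.
\end{equation}
\end{corollary}

\begin{proof}
Take $k=\tN$ in Theorem~\ref{th:main}. For the second claim, note that
$(4\sqrt{15}/5)^2=48/5>8$ and
$(1+1/\delta)(2+\ell^2)\le(4+2\ell^2)/\delta\le\tN(3+2\ell)^2/\delta$. \qed
\end{proof}

Apart from the logarithm, the total number $\tN N$ of coordinate steps depends
on $H$ through $Z/\sqrt H=n(H+\oL)/\sqrt H$, which is smallest at $H=\oL$. It
remains to count arithmetic operations for this choice.

\begin{theorem}\label{th:cost}
Suppose that a partial derivative of $f$ costs $\mathcal{O}(s)$ operations,
$s\ge1$. Let $H=\oL$ and $0<\varepsilon\le\oL R^2$, and take the smallest
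integers $\tN$ and $N$ allowed by the first claim of Corollary~\ref{cor:pm}.
Then Algorithm~\ref{alg:outer} returns a point with
$f(v_{\tN})-f(x_*)<\varepsilon$ with probability at least $1-\delta$. It uses
$\mathcal{O}(n)$ working memory and
\begin{equation}\label{eq:new}
T=\mathcal{O}\left(sn\sqrt{\frac{\oL R^2}{\varepsilon}}\,
\log\frac{2+L/\oL}{\delta}\right)
\end{equation}
operations. The implied constant does not depend on $n$, $s$, $L$, $\oL$, $R$,
$\varepsilon$ or $\delta$.
\end{theorem}

\begin{proof}
Here $Z/H=2n$, so $N=\mathcal{O}(n\log((2+\ell)/\delta))$ and
$\tN=\mathcal{O}(\sqrt{\oL R^2/\varepsilon})$. An inner step draws an index,
computes $\nabla_iF_k(y)=\nabla_if(y)+H(y^i-\tx_k^i)$ and overwrites one entry
of $y$. An alias table, built once in $\mathcal{O}(n)$ operations, produces
each index in $\mathcal{O}(1)$ operations \cite{vose}, so the step costs
$\mathcal{O}(s)$. The rest of an outer iteration is one full gradient and a
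few vector operations, at cost $\mathcal{O}(sn)$. Thus
$T=\mathcal{O}(\tN(sN+sn))$. Only a fixed number of arrays of length $n$ are
stored. \qed
\end{proof}

If the logarithm of $L/\oL$ is treated as a constant, as in
\cite[proof of Corollary 2]{pm}, then \eqref{eq:new} is \eqref{eq:old} without
the $\varepsilon$ under the logarithm. Without this convention, \eqref{eq:new}
implies \eqref{eq:old} with an absolute constant whenever
$\varepsilon^{-1/2}\ge2+L/\oL$. For all values of the parameters, our
iteration counts are at most those in \eqref{eq:pm}; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Sufficient iteration counts for the same algorithm}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Outer iterations $\tN$ & Inner iterations $N$ & Source\\ \hline
$\sqrt{9.6\,HR^2/\varepsilon}$ &
$\frac ZH\ln\{(\tN/\delta)(1+\ell)(3+2\ell)^2\}$ & \cite{pm}\\ \hline
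$\sqrt{8HR^2/\varepsilon}$ &
$\frac ZH\ln\{(1+1/\delta)(1+\ell)(2+\ell^2)\}$ &
Corollary~\ref{cor:pm}\\ \hline
\end{tabular}
\end{table}

\subsection{Review of related works}\label{sec:review}

The closest arguments are those of Ivanova et al.~\cite{adaptive} and of
Pasechnyuk and Matyukhin \cite{pm}. In addition to the linear rate of
coordinate descent, they use the following steps.
\begin{enumerate}
\item A convergence theorem for the inexact envelope, quoted from \cite{ms} or
\cite{meta}, under the condition
$\|\nabla F_k(v_{k+1})\|\le\frac H2\|v_{k+1}-\tx_k\|$.
\item A reduction of this condition to a bound on the distance from $v_{k+1}$
to the exact proximal point.
\item A reduction of that distance bound to a bound on function values.
\item A failure probability of $\delta/\tN$ for each auxiliary problem,
followed by a union bound.
\end{enumerate}
In our proof, Lemma~\ref{lem:outer} and \eqref{eq:rate} replace the quoted
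theorem, and steps 2 and 3 disappear. Step 4 becomes a single use of Markov's
inequality. The union bound was the source of the factor $\tN$ in
\eqref{eq:pm}, so the accuracy leaves the logarithm as well. This factor had
been removed in \cite{adaptive} for deterministic inner methods, but was kept
there for randomized ones.

The survey of d'Aspremont, Scieur and Taylor \cite[Chapter 5]{survey} analyzes
the inexact envelope by a potential function. For randomized inner methods it
keeps an accuracy criterion, runs the inner method until the criterion holds,
and bounds the expected running time. Theorem 4 of \cite{pm} follows that
scheme, and Appendix~\ref{app} recovers its explicit bound from our two
lemmas.

Several of our ingredients are well known. The potential and the first display
in the proof of Lemma~\ref{lem:outer} are the computation of Monteiro and
Svaiter \cite{ms}, in the form used in \cite{survey}. Lemma~\ref{lem:inner}
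combines Nesterov's rate \cite{nesterov2012} (see also
\cite[Theorem 6.8]{bubeck}) with the textbook inequalities \eqref{eq:gap}.
Absorbing the expected inner error into the decrease of the potential is the
idea behind RECAPP \cite{recapp}, which modifies the envelope by an unbiased
estimator of the proximal point and bounds the expected error. Related
treatments of stochastic inner solvers appear in \cite{carmon,lanli,sdane}.
Bounding the total error of an almost decreasing process goes back to Robbins
and Siegmund \cite{rs}.

Two points are, to our knowledge, new in the analysis of this method. The
first is to measure the decrease of the potential by the \emph{initial}
gradient of the auxiliary problem, so that the two lemmas fit together
directly. The second is to obtain the $\log(1/\delta)$ dependence, for the
unmodified algorithm, from the bound $\E S\le\delta\Phi_0$ on the total error.

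\section{Conclusion}

The complexity bound for Catalyst accelerated coordinate descent follows from
two gradient inequalities and one application of Markov's inequality. No
individual auxiliary problem has to be certified as solved. The proof gives
the original theorem with smaller iteration counts, and it shows that the
inner budget can be fixed without knowing the target accuracy or the length of
the run. Theorem~\ref{th:main} uses coordinate descent only through
Lemma~\ref{lem:inner}, so the argument applies to any inner method that
contracts the expected squared gradient norm by the same factor.

\begin{thebibliography}{99}

\bibitem{bubeck} Bubeck, S.: Convex optimization: algorithms and complexity.
Found. Trends Mach. Learn. \textbf{8}(3--4), 231--357 (2015)

\bibitem{carmon} Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., Sidford,
A.: Optimal and adaptive Monteiro--Svaiter acceleration. arXiv:2205.15371
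(2022)

\bibitem{recapp} Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: RECAPP:
crafting a more efficient Catalyst for convex optimization. In: ICML, PMLR
\textbf{162}, 2658--2685 (2022)

\bibitem{survey} d'Aspremont, A., Scieur, D., Taylor, A.: Acceleration
methods. arXiv:2101.09545 (2021)

\bibitem{meta} Gasnikov, A., Dvinskikh, D., Dvurechensky, P., Kamzolov, D.,
Matyukhin, V., Pasechnyuk, D., Tupitsa, N., Chernov, A.: Accelerated
meta-algorithm for convex optimization. arXiv:2004.08691 (2020)

\bibitem{guler} G\"uler, O.: New proximal point algorithms for convex
minimization. SIAM J. Optim. \textbf{2}(4), 649--664 (1992)

\bibitem{adaptive} Ivanova, A., Pasechnyuk, D., Grishchenko, D., Shulgin, E.,
Gasnikov, A., Matyukhin, V.: Adaptive Catalyst for smooth convex optimization.
arXiv:1911.11271 (2019)

\bibitem{sdane} Jiang, X., Rodomanov, A., Stich, S.U.: Stabilized
proximal-point methods for federated optimization. In: NeurIPS (2024).
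arXiv:2407.07084

\bibitem{lanli} Lan, G., Li, Y.: A novel catalyst scheme for stochastic
minimax optimization. arXiv:2311.02814 (2023)

\bibitem{catalyst} Lin, H., Mairal, J., Harchaoui, Z.: A universal catalyst
for first-order optimization. In: NIPS (2015). arXiv:1506.02186

\bibitem{ms} Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal
extragradient method for convex optimization and its implications to
second-order methods. SIAM J. Optim. \textbf{23}(2), 1092--1125 (2013)

\bibitem{nesterov2012} Nesterov, Yu.: Efficiency of coordinate descent methods
on huge-scale optimization problems. SIAM J. Optim. \textbf{22}(2), 341--362
(2012)

\bibitem{nesterov2018} Nesterov, Yu.: Lectures on Convex Optimization.
Springer (2018)

\bibitem{ns2017} Nesterov, Yu., Stich, S.U.: Efficiency of the accelerated
coordinate descent method on structured optimization problems. SIAM J. Optim.
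\textbf{27}(1), 110--123 (2017)

\bibitem{pm} Pasechnyuk, D., Matyukhin, V.: On the computational efficiency of
Catalyst accelerated coordinate descent. arXiv:2103.06688 (2021)

\bibitem{rs} Robbins, H., Siegmund, D.: A convergence theorem for non negative
almost supermartingales and some applications. In: Optimizing Methods in
Statistics, pp. 233--257. Academic Press (1971)

\bibitem{vose} Vose, M.D.: A linear algorithm for generating random numbers
with a given distribution. IEEE Trans. Softw. Eng. \textbf{17}(9), 972--975
(1991)

\end{thebibliography}

\appendix
\section{The expected number of inner iterations}\label{app}

As in \cite[Theorem 4]{pm}, we count only coordinate steps here, and not the
cost of testing the stopping rule.

\begin{proposition}
Stop each run of Algorithm~\ref{alg:inner} at the first time $\tau$ at which
$(2+\ell^2)\|\nabla F_k(y_\tau)\|^2\le\|\nabla F_k(y_0)\|^2$. Then almost
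surely $f(v_k)-f(x_*)\le4HR^2/k^2$ for all $k\ge1$, and each run satisfies
\[
\E\tau\le1+\frac ZH\ln\bigl\{e(1+\ell)(2+\ell^2)\bigr\}.
\]
\end{proposition}

\begin{proof}
Condition on the past and put $C=(1+\ell)(2+\ell^2)$. If $\nabla F_k(y_0)=0$,
then $\tau=0$. Otherwise Lemma~\ref{lem:inner} and Markov's inequality give
$\Pr(\tau>t)\le\min\{1,Ce^{-tH/Z}\}$, so
\[
\E\tau=\sum_{t\ge0}\Pr(\tau>t)
\le1+\int_0^\infty\min\{1,Ce^{-tH/Z}\}\,dt=1+\frac ZH(\ln C+1).
\]
In particular, every run stops almost surely. By Lemma~\ref{lem:outer} the
potential never increases, and \eqref{eq:rate} gives the rate. \qed
\end{proof}

Since $e(2+\ell^2)\le(3+2\ell)^2$, the expected total number of coordinate
steps is at most
$\tN\bigl(1+\lceil\frac ZH\ln\{(1+\ell)(3+2\ell)^2\}\rceil\bigr)$, which is
the explicit bound in \cite[Theorem 4]{pm}.

\end{document}
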